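# Coding Independent Samples without Auxiliary Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract**

To obtain learning algorithms from the easiness of time-bounded Kolmogorov complexity, Goldberg and Kabanets (CCC, 2023) compress a tuple of random examples together with a long, uniformly random auxiliary string. For $m$ examples from a distribution samplable in time $T$, their bound on KT-complexity exceeds the information content by about $m^{3/4}T^3$.

We ask how well the examples can be compressed on their own. Let $D$ be samplable in time $T$ with $a\le T$ bits of advice, and let $X\sim D^m$. With no auxiliary string and no complexity assumption, we show that with high probability

- $\mathsf{KT}(X)\le \log(1/D^m(X))+T\cdot\mathsf{polylog}(mT)$, and
- $\mathsf{K}^{\mathsf{poly}(mT)}(X)\le \log(1/D^m(X))+a+O(\log (mT))$, provided that the entropy of $X$ is at least $T\cdot\mathsf{polylog}(mT)$.

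Relativizing proofs cannot improve the overhead in the first bound, or the entropy requirement in the second, by more than a polylogarithmic factor. In both results, the decoder takes its randomness from the description that it is decoding. The second result needs a description that generates its own decoding key, which we obtain from non-malleable extractors.

**Keywords and phrases** coding theorem, Kolmogorov complexity, meta-complexity, derandomization, non-malleable extractors

## 1 Introduction

A string that is likely to be sampled has a short description. This is the coding theorem of Kolmogorov complexity, and its time-bounded versions are a main tool for turning algorithms for meta-complexity problems into learning algorithms. Two measures will concern us. The complexity $\mathsf{K}^t(x)$ is the length of a shortest program printing $x$ in $t$ steps. The complexity $\mathsf{KT}(x)$ [1] is the least value of $|d|+t$ such that any one bit of $x$ can be computed in $t$ steps with random access to $d$. For $x$ drawn from a distribution $P$, the benchmark for both is the *information content*
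$$\iota_P(x):=\log(1/P(x)).$$

The standard proof of a time-bounded coding theorem describes $x$ by pointing, through a random hash function, to a seed on which the sampler outputs $x$. The hash function is too long to write down. One can derandomize it under an assumption, as Antunes and Fortnow [3] and Hirahara and Nanashima [10] do. One can also give it to the decoder for free, which leads to probabilistic Kolmogorov complexity [16].

Goldberg and Kabanets [7] take a third route. Their learners receive examples $X=(x^{(1)},\dots,x^{(m)})$, drawn independently from a distribution $D$ samplable in time $T$ with $a$ bits of advice. They append a uniformly random string $r$ of length $\Theta(mT)$ and compress the pair $(X,r)$. The overhead over the information content of the pair is $a+O(\log(mT))$ for $\mathsf{K}^t$. For KT it is $a+O(m^{3/4}T^3)$, because $X$ is cut into blocks, and the loss per block has to be balanced against the time to decode a block.

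How compressible is $X$ by itself? A deterministic decoder has to run the sampler, and every seed with a short description may be atypical. Local decoding also seems to force many blocks, and hence an overhead polynomial in $m$. We show that neither obstacle is real.

▶ **Theorem 1** (Coding for KT: Informal version). *If $D$ is samplable in time $T$, then with high probability over $X\sim D^m$, the KT-complexity of $X$ exceeds its information content by at most $T\cdot\mathsf{polylog}(mT)$.*

So the overhead for all $m$ samples together is about the cost of running the sampler once. The measure $\mathsf{K}^t$ does not charge for that run. Still, one expects a description to contain at least one random seed to get the decoder started. When $X$ has enough entropy, even this cost disappears.

▶ **Theorem 2** (Coding for $\mathsf{K}^t$: Informal version). *Suppose $D$ is samplable in time $T$ with $a$ bits of advice, and $D^m$ has entropy at least $T\cdot\mathsf{polylog}(mT)$. Then with high probability over $X\sim D^m$, the polynomial-time Kolmogorov complexity of $X$ exceeds its information content by at most $a+O(\log(mT))$.*

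For typical tuples of sufficient entropy, this is the bound previously obtained from derandomization assumptions.

### 1.1 Results

A distribution $D$ on $\{0,1\}^n$ is *$(T,a)$-samplable* if some program of length at most $a$ maps a uniform $T$-bit seed to a sample of $D$ within $T$ steps. We always take $n,a\le T$. For $m\ge1$ and $0<\delta\le1/2$, put
$$\lambda:=\lceil\log(mT/\delta)\rceil .$$
We write $\widetilde O(T)$ for a quantity at most $cT\lambda^c$, with $c$ an absolute constant. We abbreviate $\iota_{D^m}$ to $\iota$, and $H$ denotes Shannon entropy.

**Coding theorems.** The precise forms of Theorems 1 and 2 are as follows.

▶ **Theorem 3.** *Let $D$ be $(T,a)$-samplable. With probability at least $1-\delta$, a tuple $X\sim D^m$ has a description of length $\iota(X)+\widetilde O(T)$ from which any one sample $x^{(i)}$ can be computed, with random access, in time $\widetilde O(T)$. In particular,*
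$$\mathsf{KT}(X)\le\iota(X)+\widetilde O(T).$$

▶ **Theorem 4.** *There are a constant $c$ and a polynomial $p$ with the following property. Let $D$ be $(T,a)$-samplable, and suppose $m\cdot H(D)\ge cT\lambda^3$. With probability at least $1-\delta$ over $X\sim D^m$,*
$$\mathsf{K}^{p(mT\lambda)}(X)\le\iota(X)+a+c\lambda .$$

These are proved in Sections 4.2 and 4.3. They concern most tuples $X$, rather than every tuple in the support, and we do not claim that the descriptions can be found efficiently. They give the following versions of Lemmas 40 and 37 of [7], with the auxiliary string removed.

▶ **Corollary 5.** *Let $D$ be $(T,a)$-samplable, $mT\ge2$, and $X\sim D^m$. Then*
$$\mathbb E[\mathsf{KT}(X)-\mathsf K(X)]\le T\cdot\mathsf{polylog}(mT).$$
*If $m\cdot H(D)\ge c'T\log^3(mT)$ for a suitable constant $c'$, then also*
$$\mathbb E[\mathsf K^{\mathsf{poly}(mT)}(X)-\mathsf K(X)]\le a+O(\log(mT)).$$

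Proof. Apply Theorems 3 and 4 with $\delta=1/(mT)$, and store $X$ verbatim when they fail. By Proposition 9 below, $\mathbb E[\iota(X)]\le\mathbb E[\mathsf K(X)]+O(\log(mT))$. ◀

**Tightness.** Our proofs use the sampler as a black box, so they remain valid when sampler and decoder share an oracle. In that setting the dependence on $T$ is nearly optimal.

▶ **Theorem 6.** *In each of the following cases, there are an oracle $\mathcal O:\{0,1\}^T\to\{0,1\}^T$ and a distribution $D$, samplable with $\mathcal O$ in time $O(T)$ by a program of length $O(\log T)$, such that the stated bound holds with probability at least $0.99$ over $X\sim D^m$.*

1. *For $T\ge 2\log m+11$: $\ \mathsf{KT}^{\mathcal O}(X)\ge\iota(X)+\min\{m,T\}-10$.*
2. *For $T$ a large multiple of $8$, $m=T/4$ and $t=2^{T/8}$: $\ \mathsf K^{t,\mathcal O}(X)\ge\iota(X)+T/4-1$. Here $D$ satisfies $m\cdot H(D)\ge T/4$.*

**Refutation.** Theorem 41 of [7] uses an algorithm for MKTP to build a randomized correlative RRHS-refuter with $((s+a+T^{12})/\varepsilon^8)^{12}$ samples. By [14], such refuters yield agnostic learners. Theorem 3 allows the refuter simply to subtract two KT-complexities.

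▶ **Theorem 7.** *There are a constant $c$ and a deterministic polynomial-time algorithm with an* MKTP *oracle that is an $\varepsilon$-correlative RRHS-refuter for $\mathsf{SIZE}[s]$ on every $(T,a)$-samplable distribution, whenever the number $m\ge 2$ of samples satisfies $\varepsilon^2m\ge c(s+T)\log^c(msT)$.*

### 1.2 Techniques

We call the random string that specifies a code its *key*. Given a random key, it is possible to compress to nearly the information content. The task is to avoid paying for the key.

#### 1.2.1 Coding for KT

We encode a block of samples by a string $d$ such that each bit of a seed for the block is a parity of $O(\lambda)$ bits of $d$, plus a constant. The key lists these parities. A second-moment calculation shows that such a code loses only $O(\lambda)$ bits, however long the block is. The key, however, is longer than the block.

We then show that the code also *produces* randomness. If the block is random and $d$ is a random valid description of it, a long prefix of $d$ is close to uniform even given the key. So we use one key for $\widetilde O(T)$ blocks, and let the prefixes of their descriptions serve as the key for blocks twice as long. After at most $\log m$ doublings all samples are encoded, and only the first key has been stored.

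Decoding is not recursive. A key bit is a bit of an earlier description, and it can be read without decoding that description.

#### 1.2.2 Coding for $\mathsf K^t$

To remove the first key too, we close the chain into a cycle. Let $e_r(X)$ be the description of $X$ under key $r$. We look for a solution of
$$F(e_r(X))=r,$$
where $F$ is a fixed efficient function. The decoder can then recompute $r$ from the description.

If $F$ is an extractor, the expected number of solutions is about one. This does not give a solution, since the expectation could come from a few tuples with very many solutions. We need $F(e_r(X))$ and $F(e_s(X))$ to be nearly independent for $r\neq s$, and we have no control over how $e_r(X)$ and $e_s(X)$ are related.

However, $X$ has two independent halves, which we encode separately. Replacing $r$ by $s$ changes the description of each half by a function of that description alone. This is *split-state tampering*, which two-source non-malleable extractors are designed to resist. For such an $F$, the two values are either nearly independent or equal. If they are equal, they cannot be $r$ and $s$ respectively. Both cases suit the second-moment method.

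### 1.3 Related Work

Impagliazzo and Zuckerman [13] showed that $m$ samples from a samplable distribution have efficiently decodable descriptions of length $m(H(D)+o(1))$. Allender et al. [2] proved a KT bound for nearly flat sources, with overhead $m^{1-\Omega(1)}\mathsf{poly}(T)$ over $m$ times the max-entropy. These results and [7] are the closest to ours. For single samples, optimal coding theorems are known with public randomness [16], under hardness assumptions [3], and, for randomized decoders, if one-way functions do not exist [9]. Ilango, Ren and Santhanam [12] study the circuit complexity of locally samplable strings.

For explicitly given sources over small alphabets, much is known about compression with local access; see [20, 17, 11]. Our alphabet is exponentially large, and the decoder cannot compute probabilities.

Several ingredients have precedents. Sparse random parities are used for retrieval by Dietzfelbinger and Pagh [6], and our variance calculation resembles the analysis of sparse hashing by Bogdanov and Guo [4]. The idea that a good source code has nearly random output is studied in [22]. Goldreich and Wigderson [8] derandomize algorithms by extracting randomness from their inputs. Our decoder does not see $X$, and its input depends on the randomness we want to extract. We know of no earlier use of non-malleability to resolve such a circularity in a coding theorem.

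## 2 Preliminaries

Logarithms are to base two, $\mathcal U_M$ is uniform on $\{0,1\}^M$, and "distance" means statistical distance.

### 2.1 Time-bounded Kolmogorov Complexity

Fix a universal machine $U$ with logarithmic simulation overhead [1].

▶ **Definition 8.** *$\mathsf K^t(x)$ is the least $|d|$ such that $U(d)$ outputs $x$ within $t$ steps, and $\mathsf K(x)$ is the same with no time bound. $\mathsf{KT}(x)$ is the least $|d|+t$ such that $U$, with random access to $d$, outputs $x_i$ within $t$ steps on each input $i\le|x|+1$, where $x_{|x|+1}=\bot$. The problem* MKTP *asks whether $\mathsf{KT}(x)\le s$ for given $x$ and $s$.*

Note that $\mathsf K(x)\le\mathsf{KT}(x)+O(1)$.

▶ **Proposition 9.** *For every distribution $P$ on $\{0,1\}^N$,*
$$\Pr_{x\sim P}[\mathsf K(x)<\iota_P(x)-u]\le(N+O(1))\,2^{-u}.$$

Proof. For each of the $N+O(1)$ possible values $l$ of $\mathsf K(x)$, the event contains at most $2^l$ strings, each of probability below $2^{-l-u}$. ◀

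▶ **Proposition 10.** *If $P$ and $Q$ are within distance $\eta$, then $\Pr_{x\sim P}[Q(x)<P(x)/2]\le2\eta$.*

Proof. The event $W$ in question satisfies $P(W)/2\le P(W)-Q(W)\le\eta$. ◀

### 2.2 Correlative RRHS-Refutation

▶ **Definition 11** ([14, 7]). *An $\varepsilon$-correlative RRHS-refuter for a class $\mathcal C$ on $D$ receives $\varepsilon$ and $m$ i.i.d. pairs $(x^{(i)},b^{(i)})$, with $x^{(i)}\sim D$ and $b^{(i)}\in\{0,1\}$. With probability at least $2/3$, it must answer*

- *"correlative" if some $f\in\mathcal C$ has $\Pr[b^{(i)}=f(x^{(i)})]\ge1/2+\varepsilon/2$, and*
- *"random" if the labels are uniform and independent of the examples.*

### 2.3 Noise Stability

A pair $(w,w')$ of strings is *$\rho$-correlated* if $w$ is uniform and $w'$ is obtained by flipping each bit of $w$ independently with probability $(1-\rho)/2$.

▶ **Lemma 12** ([19, Sections 2.4 and 9.5]). *Let $W\subseteq\{0,1\}^M$ have density $p$, and let $(w,w')$ be $\rho$-correlated, with $0\le\rho\le1$. Then*
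$$\Pr[w,w'\in W]\le p^{2/(1+\rho)}\qquad\text{and}\qquad\Pr[w,w'\in W]\le p^2+\rho p .$$

The first bound is the small-set expansion theorem. The second follows from the Fourier expansion of noise stability.

### 2.4 Generators and Extractors

The next two results are used only for Theorem 4.

▶ **Lemma 13** (Nisan and Zuckerman [18]). *There are an integer $c_0\ge1$ and polynomial-time computable maps $G_S:\{0,1\}^{c_0S}\to\{0,1\}^{S^2}$ such that, for all large $S$, no read-once branching program of width at most $2^S$, reading its input in order, distinguishes $G_S(\mathcal U_{c_0S})$ from $\mathcal U_{S^2}$ with advantage more than $2^{-\sqrt S}$.*

Two-source non-malleable extractors were introduced by Cheraghchi and Guruswami [5].

▶ **Lemma 14** (Li [15]). *There are a constant $\gamma\in(0,1/2)$ and, for all large $N$, a polynomial-time computable map $\mathsf{nmExt}:(\{0,1\}^N)^2\to\{0,1\}^{\lfloor\gamma N\rfloor}$ with the following property. Let $Y_1,Y_2$ be independent, each of min-entropy at least $(1-\gamma)N$. Let $f_1,f_2:\{0,1\}^N\to\{0,1\}^N$ be functions, at least one of which has no fixed point. Then*
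$$\big(\mathsf{nmExt}(Y_1,Y_2),\ \mathsf{nmExt}(f_1(Y_1),f_2(Y_2))\big)$$
*is within distance $2^{-\gamma N}$ of the same pair with its first entry replaced by an independent uniform string.*

In particular, $\mathsf{nmExt}(Y_1,Y_2)$ is within $2^{-\gamma N}$ of uniform. Both properties survive truncation of the output.

## 3 Sparse Codes

Fix positive integers $M,\Delta,L_{\max}$, an even integer $k\ge3(\Delta+\log L_{\max}+1)$, and an integer $\kappa\ge\log L_{\max}+4$.

▶ **Definition 15.** *A key $r$ consists of $M$ records of $\omega:=k\kappa+1$ bits each. Record $u$ holds a bit $v_u$ and $\kappa$-bit integers $a_{u,1},\dots,a_{u,k}$. For $L\le L_{\max}$, define $\Phi^r_L:\{0,1\}^L\to\{0,1\}^M$ by*
$$\Phi^r_L(d)_u:=v_u\oplus\bigoplus_{i=1}^k d_{\,a_{u,i}\bmod L},$$
*where the bits of $d$ are indexed from $0$.*

Let $r$ be uniform. Then $\Phi^r_L(d)$ is uniform for each $d$, and each address $a_{u,i}\bmod L$ takes every value with probability at least $0.9/L$.

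Fix $d,d'$, and put $z=d\oplus d'$. Let $j=\min\{|z|,L-|z|\}$, where $|z|$ is the Hamming weight. If $\theta$ is the probability that an address points to a $1$ of $z$, then $\Phi^r_L(d)$ and $\Phi^r_L(d')$ are $\rho_z$-correlated for $\rho_z=(1-2\theta)^k$. Both $\theta$ and $1-\theta$ are at least $0.9j/L$, so
$$0\le\rho_z\le(1-1.8j/L)^k.\tag{1}$$

▶ **Lemma 16.** *Let $20\Delta\le L\le L_{\max}$, and let $W\subseteq\{0,1\}^M$ have density $p\ge2^{-(L-\Delta)}$. For a uniform key, the number $Z$ of strings $d$ with $\Phi^r_L(d)\in W$ satisfies $\mathbb E Z=2^Lp$ and $\mathrm{Var}\,Z\le7\cdot2^{-\Delta}(\mathbb EZ)^2$.*

Proof. The expectation is immediate. Put $\ell=L-\Delta\ge0.95L$ and $\tau_z=(1-\rho_z)/(1+\rho_z)$. By Lemma 12,
$$\frac{\mathrm{Var}\,Z}{(\mathbb EZ)^2}\le2^{-L}\sum_{z\in\{0,1\}^L}\left(2^{\ell(1-\tau_z)}-1\right).$$
Each $z$ contributes at most $2^{-\Delta}2^{-\ell\tau_z}$ to the right-hand side. With $y=0.9jk/L$, Eq. (1) gives $\rho_z\le e^{-2y}$, and hence $\tau_z\ge\tanh y$. We consider three ranges.

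*Range $y\le2$.* By concavity, $\tanh y\ge0.48y$, so $\ell\tau_z\ge0.4jk$. At most $2L^j$ strings have a given value of $j$, and $L2^{-0.4k}\le1/2$. This range contributes at most $4\cdot2^{-\Delta}$.

*Range $y>2$ and $j\le L/4$.* Here $\ell\tau_z\ge0.95\cdot0.96L\ge0.9L$. By the entropy bound on binomial sums, at most $2\cdot2^{0.82L}$ strings have $j\le L/4$. This range contributes at most $2\cdot2^{-\Delta}$.

*Range $j>L/4$.* Here $\rho_z\le0.55^k\le2^{-\Delta}/(2L)$, so $\ell(1-\tau_z)\le2L\rho_z\le2^{-\Delta}$. Since $2^x-1\le x$ on $[0,1]$, this range contributes at most $2^{-\Delta}$. ◀

Now let $A$ be any function on $\{0,1\}^M$, and let $P$ be the distribution of $A(\mathcal U_M)$. Set
$$L(x):=\max\{\lceil\iota_P(x)\rceil,19\Delta\}+\Delta,$$
and assume $L(x)\le L_{\max}$ on the support of $P$. Call $d\in\{0,1\}^{L(x)}$ *valid* for $(x,r)$ if $A(\Phi^r_{L(x)}(d))=x$. The *encoder* picks a uniformly random valid $d$, and fails if there is none.

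▶ **Lemma 17.** *Let $\sigma\ge0$ be an integer with $\iota_P(x)\ge2\sigma$ for all $x$. Draw a uniform key $r$ and an independent $x\sim P$. Let $y$ be the first $\sigma$ bits of the encoder's output, or $\bot$ if it fails. Then $(r,y)$ is within distance $3\sqrt{L_{\max}2^{-\Delta}}$ of $(r,\mathcal U_\sigma)$.*

Proof. Let $Z(x,r)$ count the valid strings. The experiment gives each valid triple $(r,x,d)$ the weight $\Pr[r]P(x)/Z(x,r)$. Compare it with the measure $\nu$ that gives each valid triple the weight $\Pr[r]2^{-L(x)}$, and gives failure weight zero. By Lemma 16, the $\ell_1$-distance between the two is
$$\mathop{\mathbb E}_{r,x}\left|1-\frac{Z(x,r)}{2^{L(x)}P(x)}\right|\le\sqrt{7\cdot2^{-\Delta}}.\tag{2}$$

It remains to analyze $\nu$. For each value $L$ of $L(\cdot)$, let $W_L=\{w: L(A(w))=L\}$ have density $p_L$, so that $\sum_Lp_L=1$. Among the strings $d\in\{0,1\}^L$ with prefix $y$, let $F_L(r,y)$ be the fraction with $\Phi^r_L(d)\in W_L$. Then
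$$\nu(r,y)=\Pr[r]\cdot2^{-\sigma}\sum_LF_L(r,y),\qquad\mathbb E_r F_L(r,y)=p_L .$$

By the second bound of Lemma 12, $\mathrm{Var}_rF_L(r,y)\le p_L\,\mathbb E_z[\rho_z]$. Here $z$ is zero on its first $\sigma$ bits and uniform on the other $L-\sigma\ge L/2$ bits. By Hoeffding's inequality, $j\ge L/8$ except with probability $2e^{-L/16}\le2\cdot2^{-\Delta}$. When $j\ge L/8$, Eq. (1) gives $\rho_z\le0.775^k\le2^{-\Delta}$. So the variance is at most $3\cdot2^{-\Delta}p_L$, and
$$\mathop{\mathbb E}_{r,\;y\sim\mathcal U_\sigma}\Big|\sum_LF_L(r,y)-1\Big|\le\sum_L\sqrt{3\cdot2^{-\Delta}p_L}\le\sqrt{3L_{\max}2^{-\Delta}}.$$
The left-hand side is the $\ell_1$-distance between the $(r,y)$-marginal of $\nu$ and the uniform distribution. Adding Eq. (2) and halving proves the lemma. ◀

## 4 Coding without Auxiliary Randomness

In Sections 4.1–4.3, $D$ is $(T,a)$-samplable with sampler $A$. We may assume that $\lambda$ exceeds any given constant, since dividing $\delta$ by a constant changes only the constants in the theorems. It then suffices to bound the failure probability by $O(2^{-2\lambda})$.

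### 4.1 Grouping Samples into Items

A single sample may carry almost no entropy while its seed is long. We first group samples so that each group has constant min-entropy and still has a short seed.

▶ **Lemma 18.** *There are integers $g\le m$ and $M_0\le16T\lambda^2$, and a map $I:\{0,1\}^{M_0}\to(\{0,1\}^n)^g$, with the following properties. Call the output of $I$ on a uniform seed an item.*

1. *Any one of the $g$ samples in $I(w)$ is computable in time $\widetilde O(T)$ from $w$, the program for $A$, and $O(\lambda)$ further bits.*
2. *For $m'\le m$, the first $m'$ samples in $\lceil m'/g\rceil$ independent items are within distance $2^{-2\lambda}$ of $D^{m'}$.*
3. *If $g<m$, then $H(D)\ge1/(4g)$, and every item has probability at most $2^{-1/8}$.*

Proof. Let $x^*$ be a most likely outcome of $D$, and put $q=1-D(x^*)$. Let
$$g=\min\{m,\max\{1,\lfloor1/(2q)\rfloor\}\},$$
with $g=m$ if $q=0$. Put $t=4\lambda$. The seed of $I$ specifies $\lceil T/\lambda\rceil$ polynomials of degree less than $2t$ over $\mathrm{GF}(2^\lambda)$. Evaluating them at $g$ distinct points gives $2t$-wise independent uniform strings $w_1,\dots,w_g\in\{0,1\}^T$. The item is $(A(w_1),\dots,A(w_g))$. The bound on $M_0$ and Property 1 follow.

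For Property 2, it suffices to show that an item is within distance $2^{1-t}$ of $D^g$. This is clear if $g=1$. Otherwise $gq\le1/2$. Call a coordinate *rare* if it differs from $x^*$. Under either distribution, more than $t$ coordinates are rare with probability at most $(gq)^t\le2^{-t}$.

Fix an outcome $y$ whose set $J$ of rare coordinates has size at most $t$. Under either distribution, agreement with $y$ on $J$ has probability $\pi(y)=\prod_{i\in J}D(y_i)$. Conditioned on this agreement, the other seeds are $t$-wise independent and uniform. The probability that no other coordinate is rare lies between the truncations of inclusion-exclusion at orders $t-1$ and $t$. These truncations are the same for both distributions, and differ from each other by at most $(gq)^t$. So the two probabilities of $y$ differ by at most $2^{-t}\pi(y)$. As $\sum_y\pi(y)\le(1+q)^g\le2$, the total $\ell_1$-distance is at most $4\cdot2^{-t}$.

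Finally, if $g<m$ then $gq\ge1/4$. Hence $H(D)\ge-\log(1-q)\ge1/(4g)$, and every item has probability at most $(1-q)^g+2^{1-t}\le e^{-1/4}+2^{1-t}\le2^{-1/8}$. ◀

### 4.2 Coding for KT

▶ **Lemma 19.** *Suppose $g<m$, and let $P$ be the distribution of a sequence of at most $m$ independent items. Except with probability $2^{-2\lambda}$, a sequence $Y\sim P$ has a description of length $\iota_P(Y)+\widetilde O(T)$ from which a seed for any one of its items can be computed, with random access, in time $\widetilde O(T)$.*

Proof. Use Section 3 with $\Delta=10\lambda$, $L_{\max}=2^{3\lambda}$, $k=40\lambda$ and $\kappa=3\lambda+4$. A block of at most $m$ items has information content at most $mM_0$, so $L_{\max}$ is large enough. The distance in Lemma 17 is $\eta=3\cdot2^{-3.5\lambda}$. Put $B=32M_0\omega=\widetilde O(T)$.

**The encoding.** Divide the items into consecutive levels $0,1,2,\dots$, where level $j$ has $B$ blocks of $16\cdot2^j$ items each. The last level and its last block may be incomplete. There are at most $\lambda+1$ levels.

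Each block is sampled by applying $I$ to disjoint seeds. All blocks of level $j$ are encoded under one key $r_j$ of length $16\cdot2^jM_0\omega$, with independent choices by the encoder. An incomplete block uses only the initial records of the key.

The key $r_0$ is uniformly random. The key $r_{j+1}$ is the concatenation of the first $2^j$ bits of each of the $B$ descriptions in level $j$. Its length is $B2^j=16\cdot2^{j+1}M_0\omega$, as required.

**Success probability.** By Lemma 18, a complete block of level $j$ has information content at least $2\cdot2^j$. So Lemma 17 applies to it with $\sigma=2^j$. It applies to an incomplete block with $\sigma=0$.

Suppose first that $r_j$ is exactly uniform. Conditioned on $r_j$, the blocks of level $j$ are encoded independently. The distance between product distributions is at most the sum of the distances between their factors. Averaging over $r_j$, the list of prefixes is therefore within distance $B_j\eta$ of uniform, where $B_j$ is the number of blocks in the level. This counts failure as a separate outcome.

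The items of level $j$ are independent of the actual key $r_j$. Replacing a uniform key by the actual one thus adds at most the distance of $r_j$ from uniform. By induction, the probability of any failure is at most $\sum_jB_j\eta\le m\eta\le2^{-2\lambda}$. Consequently, except with probability $2^{-2\lambda}$ over $Y$, some choice of $r_0$ and of the block descriptions succeeds.

**Length.** We store the parameters, the key $r_0$, the block descriptions, and a table of their lengths and positions. Each of the at most $(\lambda+1)B$ blocks costs its information content plus $O(\lambda)$ bits. The total is $\iota_P(Y)+\widetilde O(T)$.

**Decoding.** Given the index of an item, compute its level and block. For each of its $M_0$ seed bits, read one record of the key and then $k$ bits of the block description. Each key bit is either in $r_0$ or at a position in a description from the previous level, which the table locates. The time is $M_0\lambda^{O(1)}=\widetilde O(T)$. ◀

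**Proof of Theorem 3.** Let $Q$ be the distribution of the first $m$ samples in $\lceil m/g\rceil$ independent items. Under $Q$, the tuple $X$ consists of a sequence $Y$ of $\lceil m/g\rceil-1$ items, followed by a prefix of one more item. Store a seed for this last item, and store the program for $A$. If $Y$ is nonempty, then $g<m$, and we describe $Y$ by Lemma 19.

The information content of $Y$ is at most $\iota_Q(X)$. So, except with probability $2^{-2\lambda}$ under $Q$, we obtain a description of length $\iota_Q(X)+\widetilde O(T)$ with decoding time $\widetilde O(T)$.

By Lemma 18, $Q$ is within $2^{-2\lambda}$ of $D^m$. By Proposition 10, except with probability $4\cdot2^{-2\lambda}$ under $D^m$, such a description exists and $\iota_Q(X)\le\iota(X)+1$. ◀

### 4.3 Coding for $\mathsf K^t$

The following lemma shows that a short key can be made a function of the descriptions it produces. It assumes nothing about how the encodings under different keys are related. The constant $\gamma$ is that of Lemma 14.

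▶ **Lemma 20** (Self-keyed descriptions). *Let $\Delta\le R$ and $N\ge8R/\gamma$, with $N$ large, and truncate $\mathsf{nmExt}$ to $R$ output bits. Let $X_1,X_2$ be independent random variables with finite ranges. For $r\in\{0,1\}^R$ and $b\in\{1,2\}$, let $e^b_r$ be an injective partial map from the range of $X_b$ to $\{0,1\}^{N-\Delta}$. Suppose that*

- *each $e^b_r$ is defined only on values of probability at most $2^{-(1-\gamma/2)N}$, and*
- *for uniform $r$, both $e^1_r(X_1)$ and $e^2_r(X_2)$ are defined with probability at least $1-\eta$.*

*Then, with probability at least $1-2\eta-9\cdot2^{-\Delta}$ over $X_1,X_2$, there are $r\in\{0,1\}^R$ and $u\in\{0,1\}^\Delta$ such that both encodings are defined and*
$$\mathsf{nmExt}\big(u\,e^1_r(X_1),\ u\,e^2_r(X_2)\big)=r.\tag{3}$$

Proof. Write $Y^b_{r,u}$ for the concatenation $u\,e^b_r(X_b)$. Let $Z_{r,u}$ indicate that both encodings are defined and Eq. (3) holds. Put $Z=\sum_{r,u}Z_{r,u}$ and $\beta=2^{-\gamma N/2}\le2^{-4R}$.

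A *cell* is an event of the form $\{X_1\in V_1,\ X_2\in V_2\}$. Call it *large* if its probability is at least $\beta$. Condition on a large cell on which $e^1_r$ and $e^2_r$ are defined. Then $Y^1_{r,u}$ and $Y^2_{r,u}$ are independent. By injectivity, each has min-entropy at least $(1-\gamma/2)N-\gamma N/2=(1-\gamma)N$. So Lemma 14 applies to them, with error at most $\beta$.

**First moment.** The event that both maps $e^b_r$ are defined is a cell. Let $p_r$ be its probability. We have $|\mathbb EZ_{r,u}-p_r2^{-R}|\le\beta$, by extraction if the cell is large, and trivially otherwise. Summing over $r$ and $u$,
$$2^\Delta(1-\eta)-1\le\mathbb EZ\le2^\Delta+1 .$$

**Second moment.** Fix $(r,u)\ne(s,v)$. For each $b$, split the common domain of $e^b_r$ and $e^b_s$ according to whether $Y^b_{r,u}=Y^b_{s,v}$. This gives four cells, outside which $Z_{r,u}Z_{s,v}=0$.

Consider the cell where equality holds for both values of $b$. If it is nonempty, then $u=v$, so $r\ne s$. The two extractor outputs coincide on this cell, and hence $Z_{r,u}Z_{s,v}=0$ there.

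Now take any other cell that is large. Since $e^b_r$ is injective, $Y^b_{s,v}=f_b(Y^b_{r,u})$ on this cell for some function $f_b$. Extend $f_b$ to the rest of $\{0,1\}^N$ by flipping the first bit. At least one of $f_1,f_2$ then has no fixed point. Apply non-malleability, followed by extraction from $Y^1_{s,v},Y^2_{s,v}$:
$$\mathbb E[Z_{r,u}Z_{s,v}\mid\text{cell}]\le2^{-R}(2^{-R}+\beta)+\beta\le2^{-2R}+2\beta .$$
The remaining cells have total probability at most $3\beta$. Therefore $\mathbb E[Z_{r,u}Z_{s,v}]\le2^{-2R}+5\beta$. There are at most $2^{2R+2\Delta}\le1/\beta$ pairs, so
$$\mathbb E[Z^2]\le\mathbb EZ+2^{2\Delta}+5\le2^{2\Delta}(1+7\cdot2^{-\Delta}).$$

We may assume $\eta+2^{-\Delta}<1$, as the claim is otherwise trivial. By Cauchy–Schwarz,
$$\Pr[Z>0]\ge\frac{(1-\eta-2^{-\Delta})^2}{1+7\cdot2^{-\Delta}}\ge1-2\eta-9\cdot2^{-\Delta}.\qquad\blacktriangleleft$$

To apply the lemma, we need a key that is a small fraction of the entropy, although we can afford only a constant number of blocks. So we first reduce the seed length of a block to a constant multiple of its entropy.

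▶ **Lemma 21.** *Let $h\ge T\lambda^3$ and $S=\lceil4h\rceil$. Let $m'\le m$ satisfy $|m'H(D)-h|\le T$. Call $y$ typical if $|\iota_{D^{m'}}(y)-h|\le\gamma h/8$. Then $y\sim D^{m'}$ is typical except with probability $2^{-2\lambda}$. Moreover, there is a sampler $A'$ with seed length $c_0S$ whose output is within distance $3\cdot2^{-2\lambda}$ of $D^{m'}$. It runs in time $\mathsf{poly}(mT\lambda)$, given the program for $A$ and $O(\lambda)$ further bits.*

Proof. The information content of $y$ is a sum of independent terms in $[0,T]$, with mean $h\pm T$. By a Chernoff bound, $y$ is atypical with probability at most $2\exp(-\Omega(h/T))\le2^{-2\lambda}$.

By Lemma 18, generating $m'$ samples takes at most $4m'H(D)+1\le16h$ items. Each uses $M_0\le h$ random bits, so at most $S^2$ bits are needed. The sampler $A'$ takes these bits from $G_S$.

Let $W$ be any set of typical outcomes. A read-once branching program can test whether its input bits generate an outcome in $W$. It remembers the samples generated so far and the current partial item seed. It rejects as soon as the probability of those samples, under the corresponding power of $D$, falls below $2^{-2h}$. Its width is at most $2^{2h}2^{M_0}+1\le2^S$.

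By Lemmas 13 and 18, $A'$ thus hits $W$ with probability at least $D^{m'}(W)-2\cdot2^{-2\lambda}$. Applying this to the typical part of an arbitrary event gives the bound on the distance. ◀

**Proof of Theorem 4.** Put $C=\lceil120c_0/\gamma\rceil$ and $h=mH(D)/(2C)$. For large enough $c$, we have $h\ge T\lambda^3$. Divide $X$ into $2C$ blocks whose sizes differ by at most one. Since $H(D)\le T$, Lemma 21 applies to every block. Let $X_1$ consist of the first $C$ blocks, and $X_2$ of the others.

**Encoding with a key.** Put $M=c_0S$ and $R=3M-1\le15c_0h$. A key $r\in\{0,1\}^R$ specifies an $M\times M$ Toeplitz matrix and a shift over $\mathrm{GF}(2)$. This gives a pairwise independent map $\psi_r:\{0,1\}^M\to\{0,1\}^M$.

A *code* for a typical block $y$ of $m'$ samples is a string $d$ of length $\lceil\iota_{D^{m'}}(y)\rceil+2\lambda+1\le M$ such that
$$A'(\psi_r(d0\cdots0))=y.$$
By Lemma 21 and Proposition 10, except with probability $7\cdot2^{-2\lambda}$, the block $y$ is typical and $A'$ outputs it with probability at least $D^{m'}(y)/2$. The expected number of codes for such a block is at least $2^{2\lambda}$. By Chebyshev's inequality, it has a code except with probability $2^{-2\lambda}$ over $r$.

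Put $\Delta=2\lambda$ and $N=\lceil(1+\gamma/4)Ch\rceil$. Define $e^b_r(X_b)$ when all $C$ blocks of $X_b$ are typical and have codes under $r$. It lists the $C$ code lengths in fields of a fixed width $O(\lambda)$, followed by the lexicographically first code of each block. This takes at most $(1+\gamma/8)Ch+O(C\lambda)\le N-\Delta$ bits, and we pad with zeros to length $N-\Delta$. The map $e^b_r$ is injective, since it can be decoded given $r$.

**Removing the key.** Every value on which $e^b_r$ is defined has probability at most
$$2^{-(1-\gamma/8)Ch}\le2^{-(1-\gamma/2)N}.$$
Also $\Delta\le R$ and $N\ge Ch\ge8R/\gamma$. So Lemma 20 applies with $\eta=16C\cdot2^{-2\lambda}$. Except with probability $O(2^{-2\lambda})$, some pair $(r,u)$ satisfies Eq. (3).

**The description.** Store the program for $A$, the $O(\lambda)$ bits of parameters, the string $u$, and the two encodings without their padding. The length is $\iota(X)+a+O(\lambda)$. The decoder restores the padding, computes $r$ from Eq. (3), and applies $A'\circ\psi_r$ to each code. This takes time $\mathsf{poly}(mT\lambda)$. ◀

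### 4.4 Relativized Lower Bounds

**Proof of Theorem 6.** *Part 1.* Let $k=\lceil2\log m\rceil+10\le T$, and choose $F:\{0,1\}^k\to\{0,1\}$ uniformly at random. On a query with $k$-bit prefix $u$, the oracle returns $F(u)0^{T-1}$. A sample is $(u,F(u))$ for uniform $u$, so $\iota(X)=km$.

For every $F$, the tuples with a description shorter than $km-10$ have total probability at most $2^{-10}$. For all other tuples, a description with running time at least $T$ costs at least $km+T-10$.

A description with running time below $T$ cannot write a query, so the string it describes does not depend on $F$. The $m$ points $u$ are distinct except with probability $2^{-10}$. Over the choice of $F$ and $X$, each tuple with distinct points has probability $2^{-(k+1)m}$. Hence, except with probability $2\cdot2^{-10}$, no such description of $X$ is shorter than $(k+1)m-10$. Fix an $F$ for which the total exceptional probability is at most $3\cdot2^{-10}$.

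*Part 2.* Run every program of length at most $T/2$ for $t$ steps, answering all queries with $0^T$. Let $J$ be the set of queries made, so $|J|\le2^{5T/8+1}$. Choose $z\in\{0,1\}^T$ that is not a prefix of any of the outputs. Let $\mathcal O$ equal $0^T$ on $J$ and $z$ elsewhere. These programs behave in the same way under $\mathcal O$, so every string beginning with $z$ has $\mathsf K^{t,\mathcal O}$-complexity above $T/2$.

A sample is $(\mathcal O(w),b)$, for a uniform string $w$ and a uniform bit $b$. Then $H(D)\ge1$. With probability at least $1-m2^{1-3T/8}\ge0.99$, all $m$ samples begin with $z$. In that case $\iota(X)\le m+1=T/4+1$. ◀

### 4.5 A Deterministic Refuter

**Proof of Theorem 7.** Let $X$ be the examples and $b$ the string of labels. The refuter computes $\mathsf{KT}(X,b)$ and $\mathsf{KT}(X)$ with its oracle. It answers "correlative" exactly when
$$\mathsf{KT}(X,b)-\mathsf{KT}(X)\le(1-\varepsilon^2/16)\,m .$$
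Let $\xi=(s+T)\cdot\mathsf{polylog}(msT)$ bound each of the overheads below. Choose $c$ so that $\varepsilon^2m>32\xi$ and $\varepsilon^2m$ exceeds a large constant. By Theorem 3 and Proposition 9, $|\mathsf{KT}(X)-\iota(X)|\le\xi$ with probability at least $0.98$.

**Correlative Case (Soundness).** The bits $z_i=b^{(i)}\oplus f(x^{(i)})$ are i.i.d. with mean at most $1/2-\varepsilon/2$. Round this mean down to $\lceil\log m\rceil+10$ binary digits. The resulting product distribution $P$ is within $2^{-10}$ of the distribution of $z$, and each of its coordinates is samplable in time $\mathsf{polylog}(m)$.

Let $W$ be the set of strings of weight at most $(1/2-\varepsilon/4)m$. By Hoeffding's inequality, $P(W)\ge1-e^{-\varepsilon^2m/8}$ and $|W|\le2^me^{-\varepsilon^2m/8}$. The strings in $W$ with $\iota_P(z)>(1-\varepsilon^2/8)m$ therefore have total mass at most $(2/e)^{\varepsilon^2m/8}$.

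Apply Theorem 3 to $X$ and to $z$ separately; they need not be independent of each other. Combine the two descriptions with a circuit for $f$. To compute $b^{(i)}$, decode $x^{(i)}$ and $z_i$, and evaluate the circuit, which takes quasilinear time [21]. With probability at least $0.9$,
$$\mathsf{KT}(X,b)\le\iota(X)+(1-\varepsilon^2/8)m+\xi .$$
So with probability above $2/3$ the difference is at most $(1-\varepsilon^2/8)m+2\xi$, and the answer is "correlative".

**Random Case (Completeness).** By Proposition 9, $\mathsf{KT}(X,b)\ge\iota(X)+m-\xi$ with probability at least $0.99$. So with probability above $2/3$ the difference is at least $m-2\xi$, and the answer is "random". ◀

## 5 Open questions

Both coding theorems draw their randomness from the samples, and so apply only to typical tuples. Does Theorem 3 hold for every $X$ in the support of $D^m$?

Independence plays two roles in our proofs. It makes each level independent of its key, and it turns a change of key into split-state tampering. It would be interesting to know whether Theorem 4 extends to sequences generated by an efficient process with a short hidden state.

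Finally, the overhead in Theorem 4 is logarithmic once the entropy reaches order $T\lambda^3$, while relative to an oracle it can be linear in $T$ at entropy $T/4$. Is entropy $O(T+\lambda)$ enough?
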